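# RANDOMIZED PROJECTION METHODS FOR CONVEX FEASIBILITY: OPTIMAL RATES AND THE LIMITS OF ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of solving a convex feasibility problem from minibatches of $N$ random projections. Necoara, Richtárik, and Patrascu proved the linear rate $1-\mu/L_N$, where $L_N=\frac1N+(1-\frac1N)L$, $\mu$ is the linear regularity constant, and $L$ is a Lipschitz-like constant. We show that $L$ can be replaced in this formula by $\Lambda=\min\{L,\sqrt{\mu M}\}$, where $M\le1$ is the Lipschitz constant of the mean projection residual. Our main result is that the resulting complexity is optimal among all randomized methods: up to an absolute constant for every $N$, and with the exact leading constant when $N\Lambda\to0$. In particular, no minibatch size allows the dependence on $L/\mu$ to be reduced to $\sqrt{L/\mu}$ for general convex sets. We also find the optimal sublinear rate without linear regularity. Finally, when each set depends on a bounded number of linear functionals, we construct oblique projections that do achieve $\sqrt{L/\mu}$.

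**Key words.** convex feasibility, randomized projection methods, minibatching, acceleration, lower complexity bounds

**AMS subject classifications.** 90C25, 90C15, 90C60, 65K05

## 1. Introduction.

Let $\mathcal X\subset\mathbb R^n$ be nonempty, closed, and convex. We want a point close to $\mathcal X$, but we can only project onto random closed convex sets $\mathcal X_S\supseteq\mathcal X$. The label $S$ has distribution $\mathbf P$ on a set $\Omega$, and the projections are measurable in $S$. Define

$$f(x)=\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S}(x)\big],\qquad G(x)=\tfrac12\nabla f(x)=\mathbf E\big[x-\Pi_{\mathcal X_S}(x)\big].$$

We assume that the representation is exact, that is, $\mathcal X=\{x:f(x)=0\}$. Starting from $x^0$, the goal is to compute $x$ with

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X}(x)\big]\le\varepsilon\operatorname{dist}^2_{\mathcal X}(x^0).\tag{1.1}$$

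**1.1. Conditioning.** We describe a problem by three constants such that, for all $x,y$,

$$\mu\operatorname{dist}^2_{\mathcal X}(x)\le f(x),\tag{1.2}$$

$$\|G(x)\|^2\le Lf(x),\tag{1.3}$$

$$\|G(x)-G(y)\|\le M\|x-y\|.\tag{1.4}$$

The first two conditions are those of Necoara, Richtárik, and Patrascu [11]. The third always holds with $M=1$, so it adds no assumption, and it implies (1.3) with $L=M$. Throughout, $0\le\mu\le L\le M\le1$ and $L>0$.

**1.2. Extrapolation.** For $s\in(0,1]$ write $s_N=\frac1N+(1-\frac1N)s$. The randomized projection method (RPM) of [11] averages $N$ random projections and extrapolates with step size $1/L_N$. By the main theorem of that paper [11, Theorem 6.4],

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X}(x^k)\big]\le\Big(1-\frac{\mu}{L_N}\Big)^k\operatorname{dist}^2_{\mathcal X}(x^0),\qquad \mathbf E\big[f(\hat x^k)\big]\le\frac{L_N}{k}\operatorname{dist}^2_{\mathcal X}(x^0),\tag{1.5}$$

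where $\hat x^k$ is the average of $x^0,\dots,x^{k-1}$. The benefit of minibatching in (1.5) ends at $N\approx1/L$. There is none if $L=1$, as happens whenever all the sets are bounded.

**1.3. Acceleration.** For affine sets one can take $M=L$. Momentum then reduces the iteration count for large minibatches from $L/\mu$ to $\sqrt{L/\mu}$. For general convex sets, $M$ can be much larger than $L$. On the other hand, a projection method learns much more than $G$: it sees the individual projections, and it may project points that lie arbitrarily far away. *Can this information be used to reach $\sqrt{L/\mu}$? What is the best possible rate for given $\mu$, $L$, $M$, and $N$?* We answer both questions.

**1.4. Outline.** Section 2 describes the results and earlier work, and section 3 collects properties of $f$. Sections 4 and 5 prove upper and lower bounds, which section 6 combines. Section 7 treats sets of small rank.

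**1.5. Notation.** The norm $\|\cdot\|$ is Euclidean. We write $\Pi_C$ and $\operatorname{dist}_C$ for the projection onto and the distance to $C$. Also, $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and $Q^\dagger$ is the pseudoinverse of $Q$.

## 2. Contributions.

**2.1. General framework.** An *$N$-batch method* is given $n$, $(\Omega,\mathbf P)$, $x^0$, and $\mu,L,M$. In each iteration it receives $N$ new independent labels from $\mathbf P$. It then chooses $N$ pairs $(S,y)$, where $S$ is any label received so far and $y\in\mathbb R^n$ is arbitrary, and obtains the projections $\Pi_{\mathcal X_S}(y)$. Its choices, and its output $x^k$ after $k$ iterations, are arbitrary measurable functions of its information and a random seed. Define

$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\frac{\mathbf E[\operatorname{dist}^2_{\mathcal X}(x^k)]}{\operatorname{dist}^2_{\mathcal X}(x^0)},\qquad k^*(\varepsilon)=\min\{k:\mathcal E_k\le\varepsilon\}.$$

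The supremum is over all problems satisfying (1.2)–(1.4), in all dimensions, with $x^0\notin\mathcal X$.

**2.2. Convergence rates.** Put

$$\Lambda=\min\{L,\sqrt{\mu M}\}.$$

In the setting of [11], where $M=1$, this is $\min\{L,\sqrt\mu\}$. Our main result, Theorem 6.1, improves the rate in (1.5) to $1-\mu/\Lambda_N$ and shows that

$$k^*(\varepsilon)=\Theta\left(\Big(\frac1{N\mu}+\min\Big\{\frac L\mu,\sqrt{\frac M\mu}\Big\}\Big)\log\frac1\varepsilon\right)\tag{2.1}$$

whenever $\Lambda_N/\mu$ and $1/\varepsilon$ exceed absolute constants. There are three consequences.

(i) If $L\le\sqrt{\mu M}$, then *RPM is optimal up to a constant for every $N$.* Momentum, memory, and distant query points do not improve its order.

(ii) If $L$ is much larger than $1/N+\sqrt{\mu M}$, then (1.5) is improved by the unbounded factor $L_N/\Lambda_N$.

(iii) If $N\Lambda\to0$, then $k^*(\varepsilon)=(1+o(1))\frac1{N\mu}\log\frac1\varepsilon$. The speedup is asymptotically exactly $N$, even when $L=1$.

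Theorem 6.2 is the analogue of (2.1) for $\mu=0$. Theorem 7.1 goes below (2.1) for sets of small rank by changing the metric of the projections.

**Table 1.** *Coefficient of $\log(1/\varepsilon)$ in the number of iterations needed for (1.1).*

| Result | Coefficient |
|---|---|
| RPM [11] | $L_N/\mu$ |
| Restarted accelerated methods [7, 16] | $O\big(\frac1{N\mu}+\sqrt{M/\mu}\big)$ |
| Upper bound (Theorem 6.1) | $\Lambda_N/\mu$ |
| Lower bounds for all $N$-batch methods (Theorem 6.1) | $\frac{1-\mu}{N\mu}$ and $\Omega(\Lambda_N/\mu)$ |
| Rank $r$, oblique projections (Theorem 7.1) | $\frac2{N\mu}+2\sqrt{rL/\mu}$ |

**2.3. Related work.** The analysis of [11] has been extended to other samplings and step sizes [10] and to Bregman projections [18].

As an upper bound, the *order* $\frac1{N\mu}+\sqrt{M/\mu}$ is known. For $M=1$ it follows from the restarted method of Woodworth and Srebro [16]. Ilandarideva, Juditsky, Lan, and Li [7] treat general $M$, stating their result for a unique minimizer, and Garg and Dereziński [4] treat classical momentum on quadratics. These results lose constant factors in the exponent. Section 4 adds an explicit rate, without restarts, which is sharp in the sense of (iii). Its iteration has the three-sequence form of Nesterov [13], used with stochastic gradients in [14]. Deterministic acceleration under quadratic growth, without restarts or uniqueness, is proved in [2].

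The principal new ingredient is the lower bound for $L\ll M$. For gradient oracles, acceleration is known to fail under conditions related to (1.3), for possibly nonconvex [6] or nonsmooth convex [5] objectives. Those results do not cover projection methods. Here the objective must be a mean of squared distances, and a projection gives proximal access to a summand. Such access does speed up nonsmooth minimization, through smoothing [15].

Our construction borrows chains with broken links and random rotations from [15, 17], and decreasing offsets from Nemirovski [12]. It also uses the small sample spaces of [1] and a classical maximal inequality [9]. Oblique projections appear in parallel methods such as component averaging [3]. The metric in section 7 is different and comes from John's theorem [8].

## 3. Properties of $f$.

Write $f_S=\operatorname{dist}^2_{\mathcal X_S}$ and $g_S(x)=x-\Pi_{\mathcal X_S}(x)$. The optimality condition for the projection gives

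$$\|g_S(x)\|^2\le f_S(x)\le\langle g_S(x),x-x^*\rangle\qquad\forall x^*\in\mathcal X.\tag{3.1}$$

Convexity and (1.4) give

$$0\le f(x+u)-f(x)-2\langle G(x),u\rangle\le M\|u\|^2.\tag{3.2}$$

If $g$ is the average of $N$ independent copies of $g_S(x)$, then (3.1) implies

$$\mathbf E\|g\|^2\le\tfrac1Nf(x)+\big(1-\tfrac1N\big)\|G(x)\|^2.\tag{3.3}$$

The next lemma shows that $L$ only measures the growth of $f$ at infinity. The implication (a)$\Rightarrow$(b) is in [11, Theorem 4.1].

**Lemma 3.1.** *The following are equivalent:* (a) *condition* (1.3); (b) $f\le L\operatorname{dist}^2_{\mathcal X}$; (c) *there is $x^*\in\mathcal X$ such that $f(x)\le L\|x-x^*\|^2$ for all $x$.*

*Proof.* Under (a), inequality (3.1) gives $f(x)\le\langle G(x),x-\Pi_{\mathcal X}(x)\rangle\le\sqrt{Lf(x)}\operatorname{dist}_{\mathcal X}(x)$, which is (b). Clearly (b) implies (c).

Assume (c). The function $\phi=\sqrt f$ is convex by Minkowski's inequality. Hence

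$$\phi(x+u)-\phi(x)\le\limsup_{\lambda\to\infty}\frac{\phi(x+\lambda u)-\phi(x)}{\lambda}\le\sqrt L\|u\|.$$

Where $f>0$ we get $\|G\|=\phi\|\nabla\phi\|\le\sqrt{Lf}$. Where $f=0$ we have $G=0$. ∎

Let $\mathcal N_S$ be the set of unit vectors $\nu$ such that $\langle\nu,\cdot\rangle$ is bounded above on $\mathcal X_S$. A supremum over an empty $\mathcal N_S$ is taken to be zero.

**Lemma 3.2.** *If $\Omega$ is countable, then* (1.3) *implies* $\mathbf E\big[\sup_{\nu\in\mathcal N_S}\langle\nu,u\rangle^2\big]\le2L\|u\|^2$ *for all $u$.*

*Proof.* Fix $x^*\in\mathcal X$. For each $\nu\in\mathcal N_S$ we have $\liminf_{\lambda\to\infty}\lambda^{-2}f_S(x^*+\lambda u)\ge\langle\nu,u\rangle_+^2$. Fatou's lemma and Lemma 3.1(b) give $\mathbf E[\sup_\nu\langle\nu,u\rangle_+^2]\le L\|u\|^2$. Add the same inequality for $-u$. ∎

## 4. Accelerated randomized projection method.

Choose $s\in(0,1]$ with $s^2\ge\mu M$. This number will play the role of $L$. Put $q=1-\frac1N$ and

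$$\alpha=\frac1{s_N},\qquad\eta=\frac{\alpha s}{M},\qquad\tau=\frac{q\alpha s}2,\qquad\gamma=\frac{q}{2\eta(1-\tau)},\qquad k_0=\Big\lceil\frac Ms\Big\rceil.$$

Let $\alpha_k=\min\{k\eta,\alpha\}$ and $A_k=\gamma\alpha_k^2$, so that $\alpha_k=\alpha$ for $k\ge k_0$. Let $\beta_k=0$ for $k<k_0$ and $\beta_k=\mu\alpha$ for $k\ge k_0$. Since $\mu\le s\le s_N$, we have $\beta_k\le1$ and $\tau\le\frac12$.

> **Algorithm ARPM.** Set $v^0=x^0$. For $k\ge0$:
> 1. Set $y^k=(A_kv^k+\alpha_{k+1}x^k)/(A_k+\alpha_{k+1})$.
> 2. Sample $S_1,\dots,S_N\sim\mathbf P$ independently and set $g^k=y^k-\frac1N\sum_{i=1}^N\Pi_{\mathcal X_{S_i}}(y^k)$.
> 3. Set $v^{k+1}=y^k-\eta g^k$ and $x^{k+1}=(1-\beta_k)x^k+\beta_ky^k-\alpha_{k+1}g^k$.

**4.1. Convergence analysis for ARPM.** We use the potential

$$\Phi_k=\operatorname{dist}^2_{\mathcal X}(x^k)+A_kf(v^k).$$

It refers to no particular solution, so $\mathcal X$ need not be a singleton. Let $\mathbf E_k$ denote expectation given the samples of iterations $0,\dots,k-1$.

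**Lemma 4.1.** *With $\omega_k=\frac{\alpha_{k+1}}{1-\tau}-A_{k+1}+(1-\beta_k)A_k$,*

$$\mathbf E_k[\Phi_{k+1}]\le(1-\beta_k)\Phi_k+\beta_k\operatorname{dist}^2_{\mathcal X}(y^k)-\omega_kf(y^k).$$

*Proof.* Drop the index $k$, and write $a=\alpha_{k+1}$, $A^+=A_{k+1}$, $G=G(y)$, and $w=(1-\beta)x+\beta y$. Comparing $x^{k+1}$ with $\Pi_{\mathcal X}(w)$ and using (3.1),

$$\mathbf E_k[\operatorname{dist}^2_{\mathcal X}(x^{k+1})]\le\operatorname{dist}^2_{\mathcal X}(w)-2af(y)-2a\langle G,w-y\rangle+a^2\mathbf E_k\|g\|^2.$$

By convexity, $\operatorname{dist}^2_{\mathcal X}(w)\le(1-\beta)\operatorname{dist}^2_{\mathcal X}(x)+\beta\operatorname{dist}^2_{\mathcal X}(y)$. Step 1 gives $a(w-y)=(1-\beta)A(y-v)$. The two sides of (3.2) therefore yield

$$2a\langle G,w-y\rangle\ge(1-\beta)A\,(f(y)-f(v)),\qquad\mathbf E_k[f(v^{k+1})]\le f(y)-2\eta\|G\|^2+M\eta^2\mathbf E_k\|g\|^2.$$

With $B=a^2+A^+M\eta^2$, these inequalities and (3.3) give

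$$\mathbf E_k[\Phi_{k+1}]\le(1-\beta)\Phi_k+\beta\operatorname{dist}^2_{\mathcal X}(y)+\Big(A^+-(1-\beta)A-2a+\frac BN\Big)f(y)+(qB-2\eta A^+)\|G\|^2.$$

Since $\gamma M\eta^2=\tau/(1-\tau)$, we have $B=a^2/(1-\tau)$ and $qB=2\eta A^+$. Finally, $a/N\le\alpha/N=1-2\tau$, so $2a-B/N\ge a/(1-\tau)$. ∎

**Theorem 4.2.** (i) *If $\mu>0$ and $s=\sqrt{\mu M}$, then for $k\ge k_0=\lceil\sqrt{M/\mu}\,\rceil$,*

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X}(x^k)\big]\le\left(1-\frac{\mu}{\frac1N+(1-\frac1N)\sqrt{\mu M}}\right)^{k-k_0}\operatorname{dist}^2_{\mathcal X}(x^0).$$

(ii) *Let $\mu=0$, $k\ge2$, and $s=M/\lfloor k/2\rfloor$. The average $\hat y$ of $y^{k_0},\dots,y^{k-1}$ satisfies*

$$\mathbf E[f(\hat y)]\le\Big(\frac2{Nk}+\frac{3M}{k^2}\Big)\operatorname{dist}^2_{\mathcal X}(x^0).$$

*Proof.* For $i<k_0$ we have $\beta_i=0$ and $A_{i+1}-A_i\le2\gamma\eta\alpha_{i+1}=q\alpha_{i+1}/(1-\tau)$. Thus $\omega_i\ge0$, and $\mathbf E[\Phi_{k_0}]\le\Phi_0=\operatorname{dist}^2_{\mathcal X}(x^0)$.

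(i) For $i\ge k_0$ we have $\mu A_i=\mu\gamma\alpha^2=\tau/(1-\tau)$. Hence $\omega_i=\frac\alpha{1-\tau}-\alpha\mu A_i=\alpha$. By (1.2), $\beta_i\operatorname{dist}^2_{\mathcal X}(y^i)\le\alpha f(y^i)$. Lemma 4.1 gives $\mathbf E[\Phi_{i+1}]\le(1-\mu\alpha)\mathbf E[\Phi_i]$, and the claim follows.

(ii) For $i\ge k_0=\lfloor k/2\rfloor$ we have $1/\omega_i=(1-\tau)/\alpha=\frac1N+\frac{qs}2$. Summing the inequality of Lemma 4.1 and using convexity,

$$\mathbf E[f(\hat y)]\le\frac{1/N+s/2}{k-k_0}\operatorname{dist}^2_{\mathcal X}(x^0).$$

Now use $k-k_0\ge k/2$ and $s\le3M/k$. ∎

## 5. Lower bounds.

Throughout this section $\mu>0$.

**5.1. Sampling.** The first bound is elementary.

**Theorem 5.1.** $\mathcal E_k\ge(1-\mu)^{Nk}$.

*Proof.* Let $n=1$, $x^0=0$, and $\mathcal X=\{b\}$ with $b=\pm1$. There are two labels. With probability $\mu$ the set is $\{b\}$, and otherwise it is $\mathbb R$. Then $f(x)=\mu(x-b)^2$, so (1.2)–(1.4) hold. With probability $(1-\mu)^{Nk}$ only the second label is drawn, and the output does not depend on $b$. Its squared error, averaged over $b=\pm1$, is then at least $1$. ∎

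**5.2. A hard family of sets.** We next build a problem whose coordinates can only be discovered a few at a time. Each set constrains the partial sums of a randomly chosen half of the differences along a chain of coordinates. The missing differences stop a projection from revealing the rest of the chain. Cancellation in the random sums makes $L$ small, and auxiliary variables keep $\mu$ large enough.

**Lemma 5.2.** *Let $T=2\ell+1\ge3$. There are a set $\Omega_0$ of size $m$, with $\max\{4,T\}\le m\le T^2$, and functions $\sigma_1,\dots,\sigma_\ell:\Omega_0\to\{\pm1\}$ such that, under the uniform distribution, $\mathbf E[\sigma_i]=0$ and*

$$\mathbf E\Big[\max_j\Big|\sum_{i\le j}\sigma_iz_i\Big|^2\Big]\le81\|z\|^2\qquad\forall z\in\mathbb R^\ell.$$

*Proof.* We recall the standard arguments [1, 9]. Let $\mathbb F$ be a field of characteristic two with $\ell+1\le|\mathbb F|\le2\ell$, and choose distinct nonzero $\zeta_1,\dots,\zeta_\ell\in\mathbb F$. Put $\Omega_0=\mathbb F^2$ and $\sigma_i(S)=(-1)^{\operatorname{Tr}(S_1\zeta_i+S_2\zeta_i^3)}$.

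A product of distinct signs has mean zero unless the corresponding $\zeta_i$ and their cubes both sum to zero. For one or two elements the sum is nonzero. If $a+b+c=0$, the cubes sum to $abc\ne0$. If $a+b+c+d=0$, they sum to $(a+b)(b+c)(c+a)\ne0$. So any four signs are independent and uniform, and $\|\sum_i\sigma_iz_i\|_{L^4}\le3^{1/4}\|z\|$.

We show by induction on the number of terms that the maximal partial sum has $L^4$ norm at most $9\|z\|$. Choose $i$ such that the parts of $z$ strictly before and strictly after $i$ both have squared norm at most $\|z\|^2/2$. Let $Z_1,Z_2$ be the maximal absolute partial sums of these two parts. The full maximum is at most $|\sum_{j\le i}\sigma_jz_j|+(Z_1^4+Z_2^4)^{1/4}$. Its $L^4$ norm is therefore at most $(3^{1/4}+9\cdot2^{-1/4})\|z\|\le9\|z\|$. ∎

Fix $T$ as above and an integer $H\ge1$, and put $J=HT$. Split $[J]$ into consecutive blocks $B_1,\dots,B_H$ of length $T$, and let $h(j)$ be the index of the block containing $j$. For $S\in\Omega_0$ define $(\xi_{S,j})_{j\in[J]}$ by repeating on every block the pattern

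$$0,\ \sigma_1(S),\ -\sigma_1(S),\ \dots,\ \sigma_\ell(S),\ -\sigma_\ell(S).$$

Among any four consecutive terms of this sequence, at least one equals $-1$.

Take $d=J+Hm$ orthonormal vectors $u_j$ ($j\in[J]$) and $w_{h,S}$ ($h\in[H]$, $S\in\Omega_0$) in $\mathbb R^n$. We call them the *frame*. Put $u_0=0$ and $c_{h,S}=w_{h,S}-\frac1m\sum_{S'}w_{h,S'}$, and define

$$a_{S,j}=2^{h(j)}u_j+\sum_{i\le j}2^{h(i)}\xi_{S,i}(u_i-u_{i-1})+\sqrt T\sum_{l\le h(j)}2^lc_{l,S}.\tag{5.1}$$

With $\delta=1/(20JT)$, let

$$\psi_{S,j}(x)=1+\delta(J+1-j)\|x\|-\langle a_{S,j},x\rangle,\qquad\mathcal X_S=\{x:\psi_{S,j}(x)\le0\ \ \forall j\in[J]\}.$$

These sets are closed and convex. Let $\mathcal X=\bigcap_S\mathcal X_S$, and let $S$ be uniform on $\Omega_0$. The small multiples of $\|x\|$ will let us handle query points of arbitrary size.

Since $\xi_{S,i}=0$ at the start of each block, the middle sum in (5.1) is orthogonal to every combination of the $u_j$ whose coefficients are constant on blocks. In particular, $e=\sum_j2^{-h(j)}u_j$ satisfies

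$$\langle a_{S,j},e\rangle=1,\qquad\|e\|^2\le T/3,\qquad\delta J\|e\|\le1/20.\tag{5.2}$$

Hence $\frac{20}{19}e\in\mathcal X$, while $0\notin\mathcal X$. Also $\mathbf E[a_{S,j}]=2^{h(j)}u_j$. It follows that

$$0<\operatorname{dist}^2_{\mathcal X}(0)\le\frac{3T}8,\qquad\langle u_j,z\rangle\ge2^{-h(j)}(1+\delta\|z\|)\quad\forall z\in\mathcal X,\ j\in[J].\tag{5.3}$$

**5.3. Conditioning.** The following bounds do not depend on the number of blocks.

**Lemma 5.3.** *For all $x\in\mathbb R^n$,*

$$\frac1{144T^2}\operatorname{dist}^2_{\mathcal X}(x)\le f(x)\le\frac{112^2}{T}\operatorname{dist}^2_{\mathcal X}(x).$$

*Proof.* Fix $x$ and define $\rho_S\in\mathbb R^H$ by $\rho_{S,h}=2^{-h}\max_{j\in B_h}\psi_{S,j}(x)_+$. It suffices to prove

$$\frac{\|\rho_S\|}{7\sqrt T}\le\operatorname{dist}_{\mathcal X_S}(x)\le\frac{2\|\rho_S\|}{\sqrt T},\tag{5.4}$$

$$\frac{(\mathbf E\|\rho_S\|^2)^{1/2}}{56}\le\operatorname{dist}_{\mathcal X}(x)\le1.65\sqrt T\,(\mathbf E\|\rho_S\|^2)^{1/2},\tag{5.5}$$

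because $7\cdot1.65<12$ and $2\cdot56=112$.

*Left inequalities.* For $\Delta\in\mathbb R^n$ put $\Delta_j=\langle u_j,\Delta\rangle$ and

$$D_h=\Big(\sum_{j\in B_h}\Delta_j^2\Big)^{1/2},\quad R_{S,h}=\max_{j\in B_h}\Big|\sum_{i\in B_h,\,i\le j}\xi_{S,i}(\Delta_i-\Delta_{i-1})\Big|,\quad C_{S,h}=|\langle c_{h,S},\Delta\rangle|.$$

If $x+\Delta\in\mathcal X_S$, then $\psi_{S,j}(x)\le\delta J\|\Delta\|+\langle a_{S,j},\Delta\rangle$. By (5.1),

$$\rho_{S,h}\le2^{-h}\delta J\|\Delta\|+D_h+\sum_{l\le h}2^{l-h}\big(R_{S,l}+\sqrt T\,C_{S,l}\big).$$

Convolution with $(2^{-i})_{i\ge0}$ has norm at most $2$, so

$$\|\rho_S\|\le1.1\|\Delta\|+2\|R_S\|+2\sqrt T\|C_S\|.\tag{5.6}$$

The vector of consecutive differences inside $B_h$ has norm at most $2D_h$. Thus $R_{S,h}\le2\sqrt TD_h$. For fixed $S$ the vectors $c_{h,S}$ are orthogonal and have norm at most one, so $\|C_S\|\le\|\Delta\|$. Taking $\Delta=\Pi_{\mathcal X_S}(x)-x$ gives $\|\rho_S\|\le(1.1+6\sqrt T)\|\Delta\|\le7\sqrt T\|\Delta\|$. This is the left side of (5.4).

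Now take $\Delta=\Pi_{\mathcal X}(x)-x$, which does not depend on $S$. Apply Lemma 5.2 separately to the even and the odd positions of a block. This gives

$$(\mathbf E[R_{S,h}^2])^{1/2}\le9\sqrt2\cdot2D_h\le26D_h.$$

Moreover, $\mathbf E[C_{S,h}^2]$ is the variance of $\langle w_{h,S},\Delta\rangle$, so $\mathbf E\|C_S\|^2\le\|\Delta\|^2/m\le\|\Delta\|^2/T$. By (5.6), $(\mathbf E\|\rho_S\|^2)^{1/2}\le(1.1+52+2)\|\Delta\|$. This gives the left side of (5.5).

*Right inequalities.* Suppose that

$$\langle a_{S,j},\Delta\rangle=2^{h(j)}\rho_{S,h(j)}\qquad\forall j\in[J].\tag{5.7}$$

Put $\lambda=2\delta J\|\Delta\|$ and $x'=x+\Delta+\lambda e$. By (5.2), $\psi_{S,j}(x')\le\delta J\|\Delta\|-\frac{19}{20}\lambda\le0$. Hence $x'\in\mathcal X_S$, and $\|x'-x\|\le1.1\|\Delta\|$.

Define the operator $(\mathcal D\rho)_h=\rho_h-\frac12\rho_{h-1}$, with $\rho_0=0$. Then $\|\mathcal D\|\le\frac32$ and $\sum_{l\le h}2^l(\mathcal D\rho)_l=2^h\rho_h$. For a single $S$, condition (5.7) is therefore satisfied by

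$$\Delta=\frac1{\sqrt T}\sum_h(\mathcal D\rho_S)_h\frac{c_{h,S}}{\|c_{h,S}\|^2}.$$

Since $\|c_{h,S}\|^2=1-\frac1m\ge\frac34$, we have $\|\Delta\|\le\sqrt{3/T}\,\|\rho_S\|$. This proves the right side of (5.4).

Finally, put $\bar\rho=\mathbf E[\rho_S]$ and

$$\Delta=\sum_j\bar\rho_{h(j)}u_j+\frac1{\sqrt T}\sum_{h,S}\big(\mathcal D(\rho_S-\bar\rho)\big)_h\,w_{h,S}.$$

The coefficients of $w_{h,S}$ sum to zero over $S$, so $\langle c_{h,S},\Delta\rangle=\langle w_{h,S},\Delta\rangle$. Thus (5.7) holds for all $S$ at once, and $x'\in\mathcal X$. Using $m\le T^2$,

$$\|\Delta\|^2\le T\|\bar\rho\|^2+\frac{9m}{4T}\mathbf E\|\rho_S-\bar\rho\|^2\le\frac{9T}4\mathbf E\|\rho_S\|^2.$$

This proves the right side of (5.5). ∎

**5.4. Information revealed by a projection.** For $t\in[J]$, let $V_t$ be the span of the $u_j$ with $j\le t$ and all $w_{h,S}$ with $h\le h(t)$. Let $V_0=\{0\}$ and $\theta=2^{-H}\delta/(3+\sqrt T)$. We call $y$ *$t$-blind* if $y^\perp=y-\Pi_{V_t}(y)$ satisfies

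$$\|\Pi_{V_J}(y^\perp)\|\le\theta\|y^\perp\|.$$

The truncated set $\mathcal Y_{S,t}=\{x:\psi_{S,j}(x)\le0\ \forall j\le t\}$ depends only on the frame vectors that span $V_t$.

**Lemma 5.4.** *If $1\le t<J$, $\xi_{S,t+1}=-1$, and $y$ is $t$-blind, then $\Pi_{\mathcal X_S}(y)=\Pi_{\mathcal Y_{S,t}}(y)$.*

*Proof.* For $j\ge2$ put $b_j=a_{S,j}-a_{S,j-1}$ and $h=h(j)$. By (5.1),

$$b_j=\begin{cases}2^hu_j-2^{h-1}u_{j-1}+2^h\sqrt T\,c_{h,S}&\text{if $j$ starts a block},\\ 2^h(1+\xi_{S,j})(u_j-u_{j-1})&\text{otherwise}.\end{cases}$$

So $b_{t+1}=0$, and every $b_j$ with $j>t$ lies in $V_J\cap V_t^\perp$. Also $\|b_j\|\le2^H(3+\sqrt T)=\delta/\theta$.

Let $z=\Pi_{\mathcal Y_{S,t}}(y)$. The orthogonal reflection in the subspace $V_t+\mathbb Ry^\perp$ preserves both $y$ and $\mathcal Y_{S,t}$, so it fixes $z$. Hence $z-\Pi_{V_t}(z)$ is a multiple of $y^\perp$, and $z$ is $t$-blind. For $j>t$ this gives $|\langle b_j,z\rangle|\le\delta\|z\|$, and so

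$$\psi_{S,j}(z)-\psi_{S,j-1}(z)=-\delta\|z\|-\langle b_j,z\rangle\le0.$$

As $\psi_{S,t}(z)\le0$, we conclude that $z\in\mathcal X_S$. Since $\mathcal X_S\subseteq\mathcal Y_{S,t}$, it follows that $z=\Pi_{\mathcal X_S}(y)$. ∎

**Theorem 5.5.** *Let $C_0=10^7$. If $\Lambda\ge C_0\mu$, then for all $N\ge1$ and $k\ge0$,*

$$\mathcal E_k\ge\tfrac18\,4^{-C_0k\mu/\Lambda}.$$

*Proof.* Let $T$ be the largest odd integer not exceeding $\Lambda/(2\cdot10^6\mu)$. This ratio is at least $5$, so $T$ is at least $\frac35$ of it. Thus $T\ge3\Lambda/(C_0\mu)\ge3$. Put $H=\lceil3k/T\rceil+1$ and $x^0=0$.

*The problem.* Let $\pi=144\mu T^2$. From $\Lambda\le\sqrt{\mu M}$ we get $\pi\le M$. With probability $\pi$, draw $S$ uniformly from $\Omega_0$. Otherwise draw one additional label, whose set is $\mathbb R^n$. This multiplies $f$ by $\pi$, so (1.4) holds. Lemma 5.3 gives (1.2), and also

$$f\le1344^2\mu T\operatorname{dist}^2_{\mathcal X}\le L\operatorname{dist}^2_{\mathcal X}.$$

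By Lemma 3.1, (1.3) holds too. The problem is thus admissible for every frame.

*An auxiliary run.* Fix a method. Choose the frame uniformly at random, independently of the labels and the seed. Let $\mathcal G_t$ be the $\sigma$-field generated by the seed, all labels, and the frame vectors spanning $V_t$.

In iteration $i=1,\dots,k$ of the auxiliary run, answer a query $(S,y)$ with $S\in\Omega_0$ by $\Pi_{\mathcal Y_{S,t}}(y)$. Here $t$ is the least element of $\{3i-3,\dots,3i\}$ with $\xi_{S,t+1}=-1$. It exists because $3k+1\le J$, and it is positive because $\xi_{S,1}=0$. Queries with the additional label are answered by $y$. By induction, the queries of iteration $i$ are $\mathcal G_{3i-3}$-measurable, and the output $x$ is $\mathcal G_{3k}$-measurable.

Given $\mathcal G_t$, each remaining frame vector is uniform on the unit sphere of $V_t^\perp$. For a $\mathcal G_t$-measurable $y$ we therefore have

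$$\mathbf E\big[\|\Pi_{V_J}(y^\perp)\|^2\mid\mathcal G_t\big]\le\frac d{n-d}\|y^\perp\|^2.$$

By Markov's inequality, $y$ fails to be $t$-blind with probability at most $d/((n-d)\theta^2)$. Take $n\ge d+10(4Nk+1)d/\theta^2$. Then, with probability at least $\frac9{10}$, the output is $3k$-blind and every query of each iteration $i$ is $t$-blind for all $t\in\{3i-3,\dots,3i\}$. On this event, Lemma 5.4 and induction on $i$ show that the true run coincides with the auxiliary run.

*The error.* Since $(H-1)T\ge3k$, the unit vector $\bar u=T^{-1/2}\sum_{j\in B_H}u_j$ lies in $V_J\cap V_{3k}^\perp$. On the above event, $\langle\bar u,x\rangle\le\theta\|x\|$. For $z\in\mathcal X$, inequality (5.3) and $\theta\le2^{-H}\delta$ give

$$\|z-x\|\ge\langle\bar u,z-x\rangle\ge\sqrt T\,2^{-H}+\theta\|z\|-\theta\|x\|\ge\sqrt T\,2^{-H}-\theta\|z-x\|.$$

Using (5.3) again, and averaging over the frame as well,

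$$\mathbf E\left[\frac{\operatorname{dist}^2_{\mathcal X}(x^k)}{\operatorname{dist}^2_{\mathcal X}(0)}\right]\ge\frac9{10}\cdot\frac83\cdot\frac{4^{-H}}{(1+\theta)^2}\ge2\cdot4^{-H}\ge\frac18\,4^{-3k/T}.$$

Some fixed frame attains at least this value, and $3/T\le C_0\mu/\Lambda$. ∎

*Remark 5.6.* In this proof $N$ affects only the dimension. The bound therefore remains true if the method chooses its labels freely and projects onto every set in each iteration. Theorem 5.1, in contrast, relies on the labels being sampled. We have not optimized $C_0$ or $n$, and Theorem 5.5 does not exclude faster methods in a fixed low dimension.

## 6. Optimal rates.

We can now state the main result.

**Theorem 6.1.** *Let $0<\mu\le L\le M\le1$, $N\ge1$, $\Lambda=\min\{L,\sqrt{\mu M}\}$, and $\Lambda_N=\frac1N+(1-\frac1N)\Lambda$.*

(i) *If $\Lambda=L$, run RPM and put $k_0=0$. Otherwise run ARPM with $s=\Lambda$, so that $k_0=\lceil\Lambda/\mu\rceil$. Then, for $k\ge k_0$,*

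$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X}(x^k)\big]\le\Big(1-\frac\mu{\Lambda_N}\Big)^{k-k_0}\operatorname{dist}^2_{\mathcal X}(x^0).$$

(ii) *For $0<\varepsilon\le1/64$,*

$$\frac{1-\mu}{N\mu}\log\frac1\varepsilon\le k^*(\varepsilon)\le\frac{1+2N\Lambda}{N\mu}\log\frac1\varepsilon.$$

(iii) *If in addition $\Lambda_N/\mu\ge2C_0$, then*

$$\frac1{6C_0}\,\frac{\Lambda_N}\mu\log\frac1\varepsilon\le k^*(\varepsilon)\le2\,\frac{\Lambda_N}\mu\log\frac1\varepsilon.$$

*Proof.* Part (i) combines (1.5) and Theorem 4.2(i). Since $\Lambda\ge\mu$ and $\log(1/\varepsilon)\ge3$, it implies

$$k^*(\varepsilon)\le\frac{\Lambda_N}\mu\log\frac1\varepsilon+\frac\Lambda\mu+2\le\frac{\Lambda_N+\Lambda}\mu\log\frac1\varepsilon.$$

Both upper bounds follow from $\Lambda\le\Lambda_N\le\frac1N+\Lambda$. The lower bound in (ii) is trivial for $\mu=1$. Otherwise it follows from Theorem 5.1 and $-\log(1-\mu)\le\mu/(1-\mu)$.

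In (iii) we have $\mu\le\frac12$. If $\frac1N\ge\Lambda_N/2$, the lower bound follows from (ii). Otherwise $\Lambda\ge\Lambda_N/2\ge C_0\mu$, and Theorem 5.5 gives

$$k^*(\varepsilon)\ge\frac{\Lambda}{C_0\mu\log4}\log\frac1{8\varepsilon}\ge\frac{\Lambda_N}{4C_0\mu\log4}\log\frac1\varepsilon.$$

Finally, $4\log4<6$. ∎

**6.1. Results without linear regularity.** Define $\mathcal R_k$ in the same way as $\mathcal E_k$, but with $\mu=0$ and with $\mathbf E[f(x^k)]$ in the numerator.

**Theorem 6.2.** *For all $0<L\le M\le1$ and $N,k\ge1$, with absolute implied constants,*

$$\mathcal R_k=\Theta\left(\min\Big\{L,\frac1{Nk}\Big\}+\min\Big\{\frac Lk,\frac M{k^2}\Big\}\right).$$

*Proof.* Returning $x^0$ gives $\mathcal R_k\le L$ by Lemma 3.1. This is the required upper bound if $k=1$ or $L\le1/(Nk)$. Otherwise use the better of (1.5) and Theorem 4.2(ii).

For every $\mu\in(0,L]$, condition (1.2) gives $\mathcal R_k\ge\mu\mathcal E_k$, where $\mathcal E_k$ refers to that value of $\mu$. For $\mu=\min\{L,1/(2Nk)\}$, Theorem 5.1 gives $\mathcal E_k\ge\frac12$. For $\mu=\min\{L/(C_0k),M/(C_0k)^2\}$ we have $\Lambda/\mu\ge C_0k$, and Theorem 5.5 gives $\mathcal E_k\ge\frac1{32}$. The larger of the two resulting bounds has the stated order. ∎

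## 7. Sets of small rank.

The sets of section 5 have many independent normals. Define the *rank* of $\mathcal X_S$ as the dimension of $W_S=\operatorname{span}\mathcal N_S$. A block of $r$ linear inequalities has rank at most $r$. So does any set $\{x:Ax\in\mathcal Z\}$ with $A\in\mathbb R^{r\times n}$ and $\mathcal Z$ closed and convex.

**Theorem 7.1.** *Assume* (1.2) *and* (1.3) *with $\mu>0$. Let $\Omega$ be countable, and let every $\mathcal X_S$ have rank at most $r$, where $r\ge1$. There are matrices $0\preceq Q_S\preceq I$, each determined by $\mathcal X_S$ alone, with the following property. In ARPM, replace each residual $y-\Pi_{\mathcal X_S}(y)$ by*

$$\tilde g_S(y)=Q_S(y-z),\qquad z\in\operatorname*{argmin}_{z'\in\mathcal X_S}\langle y-z',Q_S(y-z')\rangle,$$

*and use the constants $\tilde\mu=\mu/2$, $\tilde M=\min\{1,2rL\}$, and $s=(\tilde\mu\tilde M)^{1/2}$. Then $k_0\le\lceil2\sqrt{rL/\mu}\,\rceil$, and for $k\ge k_0$,*

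$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X}(x^k)\big]\le\Big(1-\frac1\kappa\Big)^{k-k_0}\operatorname{dist}^2_{\mathcal X}(x^0),\qquad\kappa=\frac2{N\mu}+2\sqrt{\frac{rL}\mu}.$$

*Proof.* John's theorem [8] states that for a symmetric convex body $C$ of dimension at most $r$ there is a centered ellipsoid $E$ with $C\subseteq E\subseteq\sqrt r\,C$. Apply it in $W_S$ to the closed convex hull of $\pm\mathcal N_S$. Passing to support functions, we obtain $K_S\succeq0$ with range $W_S$ such that

$$\sup_{\nu\in\mathcal N_S}\langle\nu,u\rangle^2\le\langle u,K_Su\rangle\le r\sup_{\nu\in\mathcal N_S}\langle\nu,u\rangle^2\qquad\forall u.$$

Put $Q_S=K_S(I+K_S)^{-1}$. Then $Q_S\preceq I$ and $Q_S\preceq K_S$, so Lemma 3.2 gives $\mathbf E[Q_S]\preceq\tilde MI$.

The set $\mathcal X_S$ is an intersection of half-spaces with normals in $W_S$, so $\mathcal X_S=(\mathcal X_S\cap W_S)+W_S^\perp$. Hence $Q_S^{1/2}\mathcal X_S$ is closed. Define

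$$\tilde f_S(y)=\operatorname{dist}^2_{Q_S^{1/2}\mathcal X_S}\big(Q_S^{1/2}y\big).$$

Then $\tilde g_S=\frac12\nabla\tilde f_S$. The properties of the projection onto $Q_S^{1/2}\mathcal X_S$, together with $Q_S\preceq I$, give (3.1) for $\tilde f_S$ and $\tilde g_S$. They also give

$$0\le\tilde f_S(y+u)-\tilde f_S(y)-2\langle\tilde g_S(y),u\rangle\le\langle u,Q_Su\rangle.$$

Thus $\tilde f=\mathbf E[\tilde f_S]$ satisfies (3.2) with constant $\tilde M$.

For $y\notin\mathcal X_S$, let $\nu=g_S(y)/\|g_S(y)\|\in\mathcal N_S$. The choice $u=K_S^\dagger\nu$ above shows that $\langle\nu,K_S^\dagger\nu\rangle\le1$. Hence $\langle\nu,Q_S^\dagger\nu\rangle=1+\langle\nu,K_S^\dagger\nu\rangle\le2$. For every $z\in\mathcal X_S$, the Cauchy–Schwarz inequality gives

$$f_S(y)\le\langle\nu,y-z\rangle^2\le2\langle y-z,Q_S(y-z)\rangle.$$

So $\tilde f\ge f/2$, and (1.2) holds for $\tilde f$ with constant $\tilde\mu$.

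The proof of Theorem 4.2 uses only (1.2), (3.1), and (3.2), so it applies to the modified method. It remains to note that $s_N/\tilde\mu\le\kappa$ and $\tilde M/\tilde\mu\le4rL/\mu$. ∎

The next example shows that Theorem 7.1 does not follow from a bound on $M$ in terms of $rL$.

*Example 7.2.* In $\mathbb R\times\mathbb R^m$, let $\mathcal X_i=\{(t,z):|t|\le\sqrt m\,z_i\}$, with $i$ uniform on $[m]$ and $m\ge2$. Each set is an intersection of two half-spaces. Since $\operatorname{dist}_{\mathcal X_i}(t,z)\le|t|/\sqrt m+|z_i|$, Lemma 3.1(c) shows that (1.3) holds with $L=2/m$. On the open set where all $z_i<-\sqrt m|t|$, however, $f(t,z)=t^2+\|z\|^2/m$. Therefore (1.4) holds only with $M=1$.

To compare the bounds, take $r$ fixed, $M=1$, $L=\sqrt\mu$, and $N\ge\mu^{-3/4}$. The upper bounds for Euclidean projections in Table 1 are then all of order $\mu^{-1/2}$, while Theorem 7.1 gives $\mu^{-1/4}$. The additional cost is one ellipsoid computation per set, in dimension at most $r$, and the use of weighted projections in that dimension.
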